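\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,xspace}
\usepackage{hyperref}

\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}\xspace}
\newcommand{\teamltl}{\ensuremath{\mathrm{TeamLTL}}\xspace}
\newcommand{\hyltl}{\ensuremath{\mathrm{HyperLTL}}\xspace}
\newcommand{\clor}{\varovee}
\newcommand{\cneg}{{\sim}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title{On the Number of Trace Quantifiers Needed to Express Asynchronous TeamLTL in HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Trace Quantifiers for Asynchronous TeamLTL}
\institute{}
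\maketitle

\begin{abstract}
Hyperproperties can be specified by quantifying over traces, as in HyperLTL, or by evaluating formulae on sets of traces, as in TeamLTL. Kontinen, Sandstr\"om and Virtema translated two extensions of set-based asynchronous TeamLTL into Boolean combinations of one-quantifier HyperLTL-sentences, and hence into HyperLTL. We determine how many trace quantifiers a translation into HyperLTL needs, over non-empty sets of traces and with no bound on the quantifier-free part. For formulae with $k$ Boolean disjunctions their translation uses $2^k$ quantifiers. We show that the optimal number in the worst case is $k/(\log k-\log\log k+O(1))$, with a lower bound that holds for an explicit formula of length $O(k)$ over two propositions. We also show which prefixes allow this saving: a class of prefixes closed under deletion of quantifiers either contains $\exists^*\forall$ or requires $2^{\Omega(k)}$ quantifiers. Finally, a formula with one dependence atom on $n+1$ propositions can require $(1+o(1))2^n/n$ quantifiers, and for the left-downward closed fragment with Boolean negation there is no elementary bound. The lower bounds use multiparty communication complexity and the switching lemma.
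\end{abstract}

\section{Introduction}

Linear temporal logic (\LTL), introduced to verification by Pnueli~\cite{Pnueli}, describes a system one execution at a time. Requirements that concern the set of executions as a whole are called \emph{hyperproperties}~\cite{CS}. The logic \hyltl~\cite{CFKMRS} specifies them by placing a prefix of trace quantifiers in front of a temporal formula. The logic \teamltl~\cite{KMVZ} has no quantifiers, and its formulae are instead evaluated on sets of traces, called teams. The length of the prefix is a basic cost of a \hyltl-specification, since the standard model checking algorithm uses one copy of the system for each quantifier~\cite{FRS}.

Kontinen, Sandstr\"om and Virtema~\cite{KSV24} related the two approaches for the set-based asynchronous semantics of~\cite{KSV23}. They proved that \teamltl with the Boolean disjunction $\clor$ has the expressive power of the positive Boolean combinations of sentences $\forall\pi.\alpha(\pi)$. For the left-downward closed fragment with the Boolean negation $\cneg$, they obtained all Boolean combinations of such sentences. They also showed how to move the quantifiers of a combination to the front, which places both team logics inside \hyltl. This last step turns one reusable variable into many: a formula with $k$ occurrences of $\clor$ becomes a sentence with $2^k$ universal quantifiers. We ask how far this can be improved.

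Consider, for example, the formula
\[
  \G\big((p_1\clor\neg p_1)\vee\dots\vee(p_k\clor\neg p_k)\big).
\]
It states that some valuation of $p_1,\dots,p_k$ is never reached by any execution. A \hyltl-sentence cannot quantify over valuations. Its quantifiers range over the executions of the system, which may be few, and each of which may visit an arbitrary set of valuations.

Several earlier results bear on the question. Virtema et al.~\cite{VHFKY} translated the $k$-coherent formulae of synchronous \teamltl, whose truth is decided by small subteams, into universal \hyltl. Hella et al.~\cite{HLSV} bounded the size of minimal counterexample teams in terms of the number of Boolean disjunctions in modal logic. Their argument essentially settles the case of purely universal prefixes, but it does not apply to prefixes with alternation. L\"uck and Vilander~\cite{LV} proved exponential size gaps between propositional team logics, and L\"uck~\cite{Lueck} showed that modal team logic has non-elementary complexity. Bounds on size or complexity do not by themselves bound the number of quantifiers, since the quantifier-free part may be arbitrarily large. The alternation hierarchy of \hyltl is strict (see~\cite{FKTZ}), but all properties considered here need at most one alternation. In first-order logic the number of quantifiers has been studied since Immerman~\cite{Immerman}. The closest result is by Carmosino et al.~\cite{CFIKLS}, who showed that about $n/\log n$ quantifiers are necessary and sufficient to define the hardest sets of $n$-bit strings, the lower bound being a counting argument. We know of no earlier lower bound on the number of trace quantifiers, with alternation allowed, for the translations of~\cite{KSV24}.

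\medskip\noindent
\textbf{Our contribution.}
We compare formulae on non-empty teams, and we place no bound on the quantifier-free part of a sentence. We give a formula $\varphi_k$ of length $O(k)$, over two propositions, which is a hardest formula with $k$ Boolean disjunctions for every prefix. It needs $2^k$ quantifiers in the class $\forall^*\exists^*$. Over all prefixes the optimum is
\[
  \frac{k}{\log k-\log\log k+O(1)},
\]
and this estimate is attained in the class $\exists^*\forall$ (Theorem~\ref{thm:main}). The lower bound comes from the number-on-forehead complexity of set disjointness.

We then prove a trade-off. Suppose that a sentence equivalent to $\varphi_k$ has $D$ quantifier blocks, and that $e\geq1$ of its existential quantifiers precede a universal one. Then it has $2^{\Omega(k/(eD))}$ quantifiers. Conversely, for $2\leq e\leq k$ a prefix $\exists^e\forall^b$ with $b=2^{O(k/e)}$ suffices. This gives a dichotomy for all prefix classes closed under deletion of quantifiers (Corollary~\ref{cor:dichotomy}).

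Finally, we give a formula of length $O(n)$ with a single dependence atom that needs $(1+o(1))2^n/n$ quantifiers (Theorem~\ref{thm:dep}), and left-downward closed formulae of length $O(h)$ for which, when $h$ is large, the number needed is at least a tower of twos of height $h-2$ (Theorem~\ref{thm:neg}).

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$, always with $N\geq1$. Logarithms are to base~2, and $\tow(0)=1$, $\tow(h+1)=2^{\tow(h)}$. In the length of a formula every proposition counts as one symbol.

The formulae of \LTL over a set $\mathrm{AP}$ of propositions are given by
\[
 \varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid\G\varphi\mid\varphi\U\varphi\qquad(p\in\mathrm{AP}),
\]
and $\F\varphi$ abbreviates $(p\vee\neg p)\U\varphi$. Adding $\clor$ or $\cneg$ gives $\teamltl(\clor)$ and $\teamltl(\cneg)$. A \emph{trace} is an element $t$ of $(2^{\mathrm{AP}})^\omega$, and $t[i,\infty]$ is its suffix from position $i\geq 0$. A \emph{team} is a set of traces.

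A \emph{shift} of a team $T$ is a function $f$ that assigns a non-empty subset of $\N$ to every $t\in T$. We put $T[f]=\{t[i,\infty]\mid t\in T,\ i\in f(t)\}$ and $T_f=\{t\in T\mid f(t)\neq\{0\}\}$. For a shift $f'$ of $T_f$ we write $f'<f$ if all $t\in T_f$ satisfy $\min f'(t)\leq\min f(t)$ and, when $f(t)$ is finite, $\max f'(t)<\max f(t)$.

\begin{definition}[Set-based asynchronous semantics~\cite{KSV23,KSV24}]
For a team $T$ and a literal $l$,
\begin{align*}
 &T\models l &&\Leftrightarrow\quad t\models l\text{ for all }t\in T,\\
 &T\models\varphi\wedge\psi &&\Leftrightarrow\quad T\models\varphi\text{ and }T\models\psi,\\
 &T\models\varphi\vee\psi &&\Leftrightarrow\quad T_1\models\varphi\text{ and }T_2\models\psi\text{ for some }T_1\cup T_2=T,\\
 &T\models\varphi\clor\psi &&\Leftrightarrow\quad T\models\varphi\text{ or }T\models\psi,\\
 &T\models\cneg\varphi &&\Leftrightarrow\quad T\not\models\varphi,\\
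 &T\models\X\varphi &&\Leftrightarrow\quad \{t[1,\infty]\mid t\in T\}\models\varphi,\\
 &T\models\G\varphi &&\Leftrightarrow\quad T[f]\models\varphi\text{ for all shifts }f\text{ of }T,\\
 &T\models\varphi\U\psi &&\Leftrightarrow\quad T[f]\models\psi\text{ for some shift }f\text{ of }T\text{ such that}\\
 &&&\qquad\ T_f=\emptyset\text{ or }T_f[f']\models\varphi\text{ for all }f'<f.
\end{align*}
\end{definition}

A $\teamltl(\cneg)$-formula is \emph{left-downward closed} if $\psi$ is in $\teamltl(\clor)$ for each of its subformulae $\G\psi$ and $\psi\U\theta$. The next proposition is Theorem~5 and Theorem~10, with its proof, in the arXiv version of~\cite{KSV23}.

\begin{proposition}[\cite{KSV23}]\label{prop:nf}
Every \LTL-formula $\alpha$ is flat: $T\models\alpha$ if and only if $t\models\alpha$ for all $t\in T$. A $\teamltl(\clor)$-formula with $k$ occurrences of $\clor$ is equivalent to $\alpha_1\clor\dots\clor\alpha_{2^k}$, where the \LTL-formulae $\alpha_i$ arise by selecting one of the two disjuncts at every occurrence of $\clor$, in all possible ways.
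\end{proposition}

\begin{remark}\label{rem:until}
Let $\alpha$ be an \LTL-formula. Then $T\models\alpha\U\theta$ if and only if there is a shift $f$ such that $T[f]\models\theta$, and $t[j,\infty]\models\alpha$ whenever $t\in T$ and $j$ is smaller than some element of $f(t)$. Indeed, mapping each $t\in T_f$ to the set of all such $j$ gives the pointwise largest $f'<f$, and $\alpha$ is flat.
\end{remark}

A \hyltl-\emph{sentence} has the form $Q_1\pi_1\cdots Q_q\pi_q.\,\mu$ with $q\geq1$. Its \emph{prefix} is the word $Q_1\cdots Q_q$ over $\{\exists,\forall\}$. Its \emph{matrix} $\mu$ is built with $\neg$, $\vee$, $\mathsf X$ and $\U$ from atoms $p_{\pi_i}$. On a team $T$ the quantifiers range over $T$, and $\mu$ is evaluated as in \LTL, with $p_{\pi_i}$ read from the trace assigned to $\pi_i$. For an \LTL-formula $\alpha$, the matrix $\alpha(\pi)$ states that the trace $\pi$ satisfies $\alpha$. A \emph{block} of a prefix is a maximal run of equal quantifiers. An existential quantifier is \emph{essential} if a universal quantifier occurs somewhere to its right.

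We say that a prefix $P$ \emph{expresses} a team formula $\varphi$ if some \hyltl-sentence with prefix $P$ holds on exactly the same non-empty teams as $\varphi$. Ignoring the empty team only strengthens the lower bounds. In the upper bounds, one vacuous quantifier in front gives the empty team either truth value.

We use two results from complexity theory. In the \emph{number-on-forehead disjointness problem}, $m\geq2$ players must decide whether sets $Z_1,\dots,Z_m\subseteq[N]$ have empty intersection. Player $j$ sees all sets except $Z_j$, and all messages are public.

\begin{theorem}[Rao and Yehudayoff~\cite{RY}]\label{thm:ry}
There is an absolute constant $c>0$ such that every deterministic protocol for this problem sends at least $cN/4^m$ bits on some input.
\end{theorem}

A \emph{$\delta$-random restriction} leaves each Boolean variable free with probability $\delta$ and otherwise gives it a uniformly random value, independently for all variables.

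\begin{theorem}[H\aa stad~\cite{Hastad}; see {\cite[Section~4.4]{ODonnell}}]\label{thm:switch}
Let $g$ have a DNF or a CNF of width at most $w$. The probability that $g$ has decision tree depth at least $s$ after a $\delta$-random restriction is at most $(5\delta w)^s$.
\end{theorem}

\section{Quantifier Prefixes and Coverings}

A team falsifies $\alpha_1\clor\dots\clor\alpha_N$ exactly when every $\alpha_i$ is violated by one of its traces. In this section we isolate this covering condition and find out which prefixes can define it.

\begin{definition}
A prefix $Q_1\cdots Q_q$ is \emph{$N$-sufficient} if there is a relation $R\subseteq(2^{[N]})^q$ such that, for every non-empty family $\cX\subseteq2^{[N]}$,
\[
  Q_1X_1\in\cX\cdots Q_qX_q\in\cX.\ R(X_1,\dots,X_q)
  \quad\Longleftrightarrow\quad\textstyle\bigcup\cX\neq[N].
\]
A team formula $\varphi$ is \emph{$N$-rich} if there are traces $t_X$, for $X\subseteq[N]$, such that for every non-empty $\cX\subseteq2^{[N]}$ we have $\{t_X\mid X\in\cX\}\models\varphi$ if and only if $\bigcup\cX\neq[N]$.
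\end{definition}

Any $N$-element set may take the place of $[N]$. An $N$-sufficient prefix is $M$-sufficient for all $M\leq N$, as one sees by adding $[N]\setminus[M]$ to every argument of $R$.

\begin{proposition}\label{prop:transfer}
An $N$-sufficient prefix expresses $\alpha_1\clor\dots\clor\alpha_N$ for all \LTL-formulae $\alpha_1,\dots,\alpha_N$. A prefix that expresses an $N$-rich formula is $N$-sufficient.
\end{proposition}
\begin{proof}
For the first claim, put $X(t)=\{i\mid t\not\models\alpha_i\}$. By flatness, $T$ satisfies the disjunction if and only if $\bigcup_{t\in T}X(t)\neq[N]$. The condition $R(X(\pi_1),\dots,X(\pi_q))$ is a Boolean combination of the formulae $\alpha_i(\pi_j)$, and we take it as the matrix. For the second claim, let $R(X_1,\dots,X_q)$ hold when the matrix is true of the traces $t_{X_1},\dots,t_{X_q}$. \qed
\end{proof}

We first treat prefixes without essential quantifiers. This is the dimension argument of~\cite{HLSV} in our notation.

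\begin{proposition}\label{prop:universal}
The prefix $\forall^b\exists^c$ is $N$-sufficient if and only if $b\geq N$.
\end{proposition}
\begin{proof}
Every cover of $[N]$ has a subcover of at most $N$ sets. Hence for $b\geq N$ the relation $X_1\cup\dots\cup X_b\neq[N]$ works. Conversely, suppose that $R$ witnesses sufficiency. The quantified statement is false for $\{\emptyset,\{1\},\dots,\{N\}\}$, so this family contains $X_1,\dots,X_b$ for which it has no existential witnesses. The statement is then also false for the subfamily $\{\emptyset,X_1,\dots,X_b\}$. Thus the subfamily covers $[N]$, and $b\geq N$. \qed
\end{proof}

Essential quantifiers help because a tuple of members of $\cX$ can serve as the name of an uncovered element. The first construction below stores the name in the order of the tuple, a device also used in~\cite{CFIKLS}. The second uses a random colouring of tuples, like the rainbows of Fiat and Naor~\cite{FN}. In both, small families need separate treatment.

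\begin{proposition}\label{prop:upper}
Let $a\geq1$.
\begin{enumerate}
\item If $a!\geq N$, then $\exists^a\forall$ is $N$-sufficient.
\item If $b\geq2$ and $b^{a-1}\geq N^2$, then $\exists^a\forall^b$ is $N$-sufficient.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Fix a linear order on $2^{[N]}$ and a surjection from the permutations of $[a]$ onto $[N]$. If the entries of $\bar X=(X_1,\dots,X_a)$ are pairwise distinct, let $H(\bar X)$ be the image of the permutation that sorts them. Otherwise let $H(\bar X)$ be the least element of $[N]\setminus\bigcup_jX_j$, or $1$ if there is none. Let $R(\bar X,Y)$ state that $H(\bar X)\notin Y$.

The quantified statement says that $H(\bar X)\notin\bigcup\cX$ for some $\bar X\in\cX^a$, and so it implies $\bigcup\cX\neq[N]$. Conversely, assume $\bigcup\cX\neq[N]$. If $|\cX|\geq a$, then $H$ maps $\cX^a$ onto $[N]$, so a witness exists. If $|\cX|<a$, any tuple listing all of $\cX$ has a repetition and is a witness.

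(2) Choose $H\colon(2^{[N]})^a\to[N]$ uniformly at random. For a family $\mathcal B$ of $b$ sets and $i\in[N]$, the probability of $i\notin H(\mathcal B^a)$ is at most $\exp(-b^a/N)\leq\exp(-Nb)$. There are at most $N2^{Nb}$ pairs $(\mathcal B,i)$, and $N2^{Nb}\exp(-Nb)\leq N\cdot0.55^N<1$. So we can fix $H$ such that $H(\cX^a)=[N]$ whenever $|\cX|\geq b$.

Let $R(\bar X,Y_1,\dots,Y_b)$ be the conjunction of two conditions: $\bigcup_jY_j\neq[N]$; and if the $Y_j$ are pairwise distinct, then $H(\bar X)\notin Y_1$. If $|\cX|<b$, the second condition is vacuous, and the first holds for all $\bar Y$ exactly when $\bigcup\cX\neq[N]$. If $|\cX|\geq b$, both hold for all $\bar Y$ exactly when $H(\bar X)\notin\bigcup\cX$. Such an $\bar X$ exists if and only if $\bigcup\cX\neq[N]$. \qed
\end{proof}

With $q\geq2$ quantifiers we can thus reach $N=(q-1)!$. No prefix of that length improves on this by more than a factor $2^{O(q)}$.

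\begin{proposition}\label{prop:nof}
There is an absolute constant $C$ such that $N\leq C(4q)^q$ for every $N$-sufficient prefix of length $q$.
\end{proposition}
\begin{proof}
Let $R$ witness sufficiency. We give a disjointness protocol for $q+1$ players. Put $X_j=[N]\setminus Z_j$, so that the $Z_j$ have empty intersection exactly when the $X_j$ cover $[N]$. Every tuple $(j_1,\dots,j_q)\in[q+1]^q$ omits some index. The player with the least omitted index sees $X_{j_1},\dots,X_{j_q}$ and announces whether they satisfy $R$. These $(q+1)^q$ bits determine the truth of the quantified statement for $\{X_1,\dots,X_{q+1}\}$, and hence the answer. Allowing one more bit to announce it, Theorem~\ref{thm:ry} gives $cN/4^{q+1}\leq(q+1)^q+1\leq4q^q$. \qed
\end{proof}

Proposition~\ref{prop:nof} says nothing once $q$ exceeds $\log N$, and so it cannot show that many \emph{existential} quantifiers are needed. The next proposition does. Its proof follows the idea of Rossman's clique lower bound~\cite{Rossman}: plant a witness in a random input, and use random restrictions to control the small parts of it that a subformula can notice. The witnesses are graphs of polynomials, as in Andreev's function~\cite{Andreev}. After each existential quantifier we apply a density-restoring step of the kind used in lifting theorems~\cite{GPW}. The universal quantifiers then cost almost nothing.

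\begin{proposition}\label{prop:tradeoff}
Let $P$ be an $N$-sufficient prefix of length $q$, with $D$ blocks and $e\geq1$ essential quantifiers. Then $N<q^{364eD}$.
\end{proposition}
\begin{proof}
Note that $2\leq D\leq q$ and $e\leq q$. Put
\[
  d=6e+1,\qquad s=q^{12},\qquad \rho=(20s)^{-D},
\]
and choose a prime $n$ with $(20s)^{2D+2}\leq n\leq2(20s)^{2D+2}$. Since $20s\leq q^{17}$, we have $n\leq q^{34D+35}\leq q^{52D}$. It follows that
\begin{equation}\label{eq:params}
  \sqrt n\geq20s/\rho,\qquad 8n^{2q+d}\leq2^s\leq2^n,\qquad n^d\leq q^{364eD}.
\end{equation}
For the middle claim, $3+(2q+d)\log n\leq3+9q\cdot52q\log q\leq2^9q^3\leq s$. It is therefore enough to derive a contradiction from the assumption that $P=Q_1\cdots Q_q$ is $n^d$-sufficient, witnessed by a relation $R$.

Let $V=\mathbb F_n\times\mathbb F_n$. By a \emph{graph} we mean the graph $K\subseteq V$ of a polynomial over $\mathbb F_n$ of degree less than $d$. There are $n^d$ graphs, each with $n$ points, and a set $W\subseteq V$ with $|W|\leq d$ is included in at most $n^{d-|W|}$ of them. We identify $[n^d]$ with the set of graphs and put $X_v=\{K\mid v\in K\}$ for $v\in V$.

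For $0\leq i\leq q$, $\bar v=(v_1,\dots,v_i)\in V^i$ and $x\subseteq V$, let $g_{\bar v}(x)\in\{0,1\}$ be the truth value of
\[
  Q_{i+1}v_{i+1}\in V\setminus x\ \cdots\ Q_qv_q\in V\setminus x.\ R(X_{v_1},\dots,X_{v_q}).
\]
Thus $x$ is a set of deleted points. We regard $g_{\bar v}$ as a Boolean function of the $n^2$ variables ``$v\in x$''. For the empty tuple $\varepsilon$ and $x\neq V$, sufficiency gives
\begin{equation}\label{eq:root}
  g_\varepsilon(x)=1\quad\Longleftrightarrow\quad x\text{ includes a graph}.
\end{equation}

\smallskip\noindent\emph{Step 1: choosing $x$.}
Call $S\subseteq V$ \emph{good for $x$} if every $g_{\bar v}$, restricted to the inputs that agree with $x$ outside $S$, has a decision tree of depth at most $s$. Let $x$ be uniformly random, and let $S$ contain each point independently with probability $\rho$. We claim that $S$ fails to be good for $x$ with probability at most $2n^{2q}2^{-s}$.

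The pair $(x,S)$ defines a $\rho$-random restriction, which we generate as $D$ successive $1/(20s)$-random restrictions. Let the \emph{level} of $g_{\bar v}$ be the number of blocks of $Q_{i+1}\cdots Q_q$. Functions of level $0$ are constant. A function of level $j\geq1$ has one of the forms
\[
  \bigvee_{\bar w}\Big(\bigwedge_{w\text{ in }\bar w}w\notin x\ \wedge\ g_{\bar v\bar w}(x)\Big),\qquad
  \bigwedge_{\bar w}\Big(\bigvee_{w\text{ in }\bar w}w\in x\ \vee\ g_{\bar v\bar w}(x)\Big),
\]
where the $g_{\bar v\bar w}$ have level $j-1$. Suppose that these have decision trees of depth at most $s$ after $j-1$ restrictions. Then $g_{\bar v}$ has a DNF or a CNF of width at most $s+q\leq2s$. By Theorem~\ref{thm:switch}, the next restriction brings its depth down to at most $s$, except with probability $2^{-s}$. Further restrictions do not increase depth, and there are at most $2n^{2q}$ tuples $\bar v$. This proves the claim.

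By Markov's inequality and~\eqref{eq:params}, at least half of all $x$ satisfy
\begin{equation}\label{eq:good}
  \Pr_S[S\text{ is not good for }x]\leq4n^{2q}2^{-s}\leq n^{-d}/2\leq\rho^d/2.
\end{equation}
The probability that some graph has fewer than two points outside $x$ is at most $n^d(n+1)2^{-n}\leq1/4$. So we can fix an $x$ that satisfies~\eqref{eq:good} and misses at least two points of every graph. The $n$ constant polynomials have disjoint graphs, so $|V\setminus x|\geq2n$ and $x\cup K\neq V$ for every graph $K$. By~\eqref{eq:root},
\begin{equation}\label{eq:start}
  g_\varepsilon(x)=0,\qquad g_\varepsilon(x\cup K)=1\ \text{ for every graph }K.
\end{equation}

\smallskip\noindent\emph{Step 2: there are few critical sets.}
Let $g$ be one of the functions $g_{\bar v}$, and let $Y\subseteq V$. Call $W\subseteq V\setminus Y$ \emph{critical for $(g,Y)$} if $|Y\cup W|\leq d$ and $W$ is inclusion-minimal with $g(x\cup Y\cup W)\neq g(x\cup Y)$. We claim that there are at most $2(s/\rho)^i$ critical sets of size $i$.

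Let $S\supseteq Y$ be good for $x$, and fix a decision tree of depth at most $s$ for the restriction of $g$. If $W\subseteq S$ is critical and $W'\subsetneq W$, then $g$ differs on $x\cup Y\cup W'$ and $x\cup Y\cup W$. Hence on the former input the tree queries a point of $W\setminus W'$. So $W$ can be built from $\emptyset$ by repeatedly adding one of the at most $s$ points queried on the current input. It follows that $S$ includes at most $s^i$ critical sets of size $i$. Summing over all critical $W$ of size $i$, we get
\[
  \sum_W\Pr_S[S\text{ is good for $x$ and }Y\cup W\subseteq S]\ \leq\ s^i\Pr_S[Y\subseteq S]\ =\ s^i\rho^{|Y|}.
\]
By~\eqref{eq:good}, each summand is at least $\rho^{|Y|+i}-\rho^d/2\geq\rho^{|Y|+i}/2$. The claim follows.

\smallskip\noindent\emph{Step 3: passing through the prefix.}
Write $P=\forall^{b_0}\exists\,\forall^{b_1}\exists\cdots\exists\,\forall^{b_e}\exists^c$, where $b_e\geq1$ and the other exponents may be $0$. For $j=0,\dots,e$ we construct a tuple $\bar v$ of values for the quantifiers up to and including the $j$th existential one, a set $Y\subseteq V$ with $|Y|\leq6j$, and a family $\cK$ of graphs that include $Y$, such that:
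\begin{enumerate}
\item[(a)] $g_{\bar v}(x\cup Y)=0$, and $g_{\bar v}(x\cup K)=1$ for all $K\in\cK$;
\item[(b)] $|\cK|\geq n^{d-3j-|Y|/2}$;
\item[(c)] every $W\subseteq V\setminus Y$ with $|Y\cup W|\leq d$ is included in at most $n^{-|W|/2}|\cK|$ members of $\cK$.
\end{enumerate}
For $j=0$ we take $\bar v=\varepsilon$, $Y=\emptyset$ and all graphs, using~\eqref{eq:start}.

Suppose that the objects for some $j\leq e$ are given. By~(a), there is a tuple $\bar u$ of $b_j$ points outside $x\cup Y$ such that $g:=g_{\bar v\bar u}$ satisfies $g(x\cup Y)=0$. Let $\cK_1$ consist of the members of $\cK$ that contain no entry of $\bar u$ and include no critical set for $(g,Y)$. Since $|Y|<d$, condition~(c) applies to singletons. By~(c), Step~2 and~\eqref{eq:params}, the fraction of $\cK$ that is discarded is at most
\[
  \frac q{\sqrt n}+\sum_{i\geq1}2\Big(\frac s{\rho\sqrt n}\Big)^i\leq\frac1{20}+\frac2{19}<\frac12.
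\]
For $K\in\cK_1$ the entries of $\bar u$ lie outside $x\cup K$, so~(a) gives $g(x\cup K)=1$.

Assume first that $j<e$, so that the next quantifier is existential. Every $K\in\cK_1$ has a witness $v\notin x\cup K$ with $g_{\bar v\bar uv}(x\cup K)=1$. Some $v$ is a witness for all members of a subfamily $\cK_2\subseteq\cK_1$ with $|\cK_2|\geq|\cK|/(2n^2)\geq n^{-3}|\cK|$. Choose an inclusion-maximal $W\subseteq V\setminus Y$ such that $|Y\cup W|\leq d$ and at least $n^{-|W|/2}|\cK_2|$ members of $\cK_2$ include $W$. Such a set exists because $\emptyset$ qualifies. The objects for $j+1$ are
\[
  \bar v'=\bar v\bar uv,\qquad Y'=Y\cup W,\qquad \cK'=\{K\in\cK_2\mid W\subseteq K\}.
\]
Condition~(b) holds by the choice of $\cK_2$ and $W$, and~(c) holds by the maximality of $W$. As $|Y'|\leq d$, we have
\[
  n^{d-3(j+1)-|Y'|/2}\leq|\cK'|\leq n^{d-|Y'|},
\]
and so $|Y'|\leq6(j+1)$. The second half of~(a) holds by the choice of $v$. For the first half, take any $K\in\cK'$. Since $W\subseteq K$ and $K\in\cK_1$, the set $W$ includes no critical set, and hence $g(x\cup Y')=g(x\cup Y)=0$. The point $v$ lies outside $x\cup K\supseteq x\cup Y'$, and the statement defining $g$ begins with an existential quantifier. Therefore $g_{\bar v'}(x\cup Y')=0$.

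The construction thus reaches $j=e$. Now all quantifiers in the statement defining $g$ are existential. Take $K\in\cK_1$. Since $V\setminus(x\cup K)\subseteq V\setminus(x\cup Y)$, the equation $g(x\cup K)=1$ implies $g(x\cup Y)=1$. This contradicts the choice of $\bar u$. \qed
\end{proof}

\section{The Cost of Translating TeamLTL into HyperLTL}

We now apply these propositions by finding short formulae that are $N$-rich for large $N$. For the Boolean disjunction we use a version of the example from the introduction with only two propositions $p$ and $r$. Define
\[
  \theta_1=p\clor\neg p,\qquad\theta_{j+1}=(p\clor\neg p)\vee\X\theta_j,\qquad\varphi_k=\G(\neg r\vee\theta_k).
\]
The formula $\varphi_k$ has length $O(k)$ and $k$ occurrences of $\clor$.

\begin{theorem}\label{thm:main}
Let $k\geq1$. A prefix expresses $\varphi_k$ if and only if it expresses every $\teamltl(\clor)$-formula with at most $k$ occurrences of $\clor$, if and only if it is $2^k$-sufficient. Moreover, the following hold.
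\begin{enumerate}
\item The prefix $\forall^b\exists^c$ expresses $\varphi_k$ if and only if $b\geq2^k$.
\item As $k\to\infty$, the least length of a prefix that expresses $\varphi_k$ is
\[
  \frac{k}{\log k-\log\log k+O(1)}.
\]
The same estimate holds if only prefixes in $\exists^*\forall$ are allowed.
\item If a prefix with $D$ blocks and $e\geq1$ essential quantifiers expresses $\varphi_k$, then its length exceeds $2^{k/(364eD)}$. For $e\geq2$, the prefix $\exists^e\forall^b$ with $b=\lceil2^{2k/(e-1)}\rceil$ expresses $\varphi_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:nf}, $\varphi_k$ is equivalent to the Boolean disjunction of the formulae
\[
  \alpha_z=\G\big(\neg r\vee l_1\vee\X(l_2\vee\dots\vee\X l_k)\big),\qquad z\in\{0,1\}^k,
\]
where $l_j$ lies under $j-1$ operators $\mathsf X$, and is $p$ if $z_j=0$ and $\neg p$ if $z_j=1$. A trace violates $\alpha_z$ exactly when $k$ consecutive values of $p$, starting at a position where $r$ holds, spell $z$. For $X\subseteq\{0,1\}^k$, let $t_X$ spell the words of $X$ one after another, with $r$ true exactly at the first position of each, and then continue with $\emptyset^\omega$. Then $t_X\not\models\alpha_z$ if and only if $z\in X$, so $\varphi_k$ is $2^k$-rich. The equivalence of the three conditions now follows from Propositions~\ref{prop:nf} and~\ref{prop:transfer}.

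Item~1 follows from Proposition~\ref{prop:universal}, and item~3 from Propositions~\ref{prop:tradeoff} and~\ref{prop:upper}(2). For item~2, let $q$ be either of the two least lengths. By Proposition~\ref{prop:nof} we have $2^k\leq C(4q)^q$, and in particular $q\to\infty$. By minimality, $\exists^{q-2}\forall$ is not $2^k$-sufficient, so $(q-2)!<2^k$ by Proposition~\ref{prop:upper}(1). Together these give $k=q(\log q+O(1))$. Hence $\log q=\log k-\log\log k+O(1)$, and the estimate follows. \qed
\end{proof}

So the $2^k$ quantifiers of the translation in~\cite{KSV24} are optimal for the universal fragment, and more than exponentially many too many for full \hyltl. No prefix class closed under deletion has an intermediate behaviour.

\begin{corollary}\label{cor:dichotomy}
Let $\cP$ be a set of prefixes that is closed under taking non-empty subsequences.
\begin{enumerate}
\item If $\cP$ contains $\exists^a\forall$ for all $a$, then the shortest prefix in $\cP$ that expresses all $\teamltl(\clor)$-formulae with at most $k$ occurrences of $\clor$ has length $(1+o(1))k/\log k$.
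\item Otherwise there is $\gamma>0$ such that, for all $k$, every prefix in $\cP$ that expresses $\varphi_k$ has length at least $2^{\gamma k}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:main}(2). In the second case, fix $a\geq1$ with $\exists^a\forall\notin\cP$. Every prefix in $\cP$ has $e<a$ essential quantifiers. If $e=0$, Theorem~\ref{thm:main}(1) applies. Otherwise the prefix has $D\leq2e+2\leq2a$ blocks, and Theorem~\ref{thm:main}(3) gives the claim with $\gamma=1/(728a^2)$. \qed
\end{proof}

Next we consider the \emph{dependence atom} $\dep(p_1,\dots,p_n;p)$. It holds in a team if any two traces whose first letters agree on $p_1,\dots,p_n$ also agree there on $p$. By itself it is expressed by the prefix $\forall\forall$. Under two temporal operators its cost is very different. Let
\[
  \delta_n=\G\Big(\neg r\vee\big(\neg\mathit{end}\U(\neg\mathit{end}\wedge\dep(p_1,\dots,p_n;p))\big)\Big),
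\]
where $\mathit{end}$ is a further proposition.

\begin{theorem}\label{thm:dep}
The formula $\delta_n$, of length $O(n)$, is expressed by exactly the same prefixes as $\varphi_{2^n}$. In particular, the shortest universal prefix that expresses it has length $2^{2^n}$, and the shortest prefix of any form has length $(1+o(1))2^n/n$.
\end{theorem}
\begin{proof}
Write $\bar p=\bar c$ for the conjunction of literals stating that $p_1,\dots,p_n$ have the values $\bar c$. On all teams, the atom is equivalent to
\[
  \bigvee_{\bar c\in\{0,1\}^n}\big(\bar p=\bar c\wedge(p\clor\neg p)\big),
\]
which has $2^n$ occurrences of $\clor$ (see, e.g.,~\cite{LV}). By Proposition~\ref{prop:nf}, $\delta_n$ is equivalent to the Boolean disjunction, over all $f\colon\{0,1\}^n\to\{0,1\}$, of the \LTL-formulae $\alpha_f$ obtained by replacing the atom with a propositional formula stating $p=f(\bar p)$.

The \emph{table} of a function is a word of $2^n$ letters that lists all its arguments in $\bar p$ and the corresponding values in $p$, with $r$ true in the first letter only and $\mathit{end}$ false throughout. For a set $X$ of functions, let $t_X$ list the tables of $1-f$ for $f\in X$, each followed by the letter $\{\mathit{end}\}$, and then continue with $\{\mathit{end}\}^\omega$. The trace $t_X$ violates $\alpha_f$ exactly when one of its tables disagrees with $f$ in every letter, that is, when $f\in X$. Thus $\delta_n$ is $2^{2^n}$-rich. By Proposition~\ref{prop:transfer}, it is expressed by exactly the $2^{2^n}$-sufficient prefixes, and Theorem~\ref{thm:main} completes the proof. \qed
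\end{proof}

Finally we turn to the Boolean negation. By~\cite{KSV24}, every left-downward closed formula is expressed by some prefix. The construction below writes nested sets as words, in the tradition of Stockmeyer~\cite{Stockmeyer}, and compares them by a recursive team formula, as L\"uck~\cite{Lueck} does for modal types.

\begin{theorem}\label{thm:neg}
There are left-downward closed $\teamltl(\cneg)$-formulae $\chi_h$ of length $O(h)$, over $O(h)$ propositions, such that for all sufficiently large $h$ every prefix that expresses $\chi_h$ has length at least $\tow(h-2)$.
\end{theorem}
\begin{proof}
Let $V_0=[4]$, and let $V_{i+1}$ consist of the subsets of $V_i$ of size $\lfloor|V_i|/2\rfloor$. The first three sizes are $4$, $6$ and $20$. Since $\binom{2j}{j}\geq2^{j+1}$ for $j\geq3$, induction gives $|V_h|\geq2\tow(h)$.

We use propositions $b_1,\dots,b_4$, $\ell$, and $o_i,c_i$ for $i\leq h+1$. For $v\in V_0$ let $w_0(v)$ be the one-letter word $\{o_0,b_v\}$. For $i\geq1$ and a non-empty set $v=\{u_1,\dots,u_m\}\subseteq V_{i-1}$, listed in a fixed order, let
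\[
  w_i(v)=\{o_i\}\,w_{i-1}(u_1)\cdots w_{i-1}(u_m)\,\{c_i\}.
\]
Let $w_i^\ell(v)$ be $w_i(v)$ with $\ell$ added to every letter. A trace is a \emph{left $i$-code} of $v$ if it begins with $w^\ell_i(v)$, and a \emph{right $i$-code} of $v$ if it begins with $w_i(v)$. For $i\geq1$, its \emph{children} are the $m$ suffixes that start at the subwords for $u_1,\dots,u_m$. They are $(i-1)$-codes of the same side.

For $\sigma\in\{\ell,\neg\ell\}$, with $\bar\sigma$ the opposite literal, and $i\geq1$, define
\[
  \Diamond_i^\sigma\theta=(\sigma\wedge\neg c_i)\U\big((\bar\sigma\vee o_{i-1})\wedge\theta\big).
\]
Suppose that every trace of $T$ that satisfies $\sigma$ is an $i$-code. A \emph{$\sigma$-move} replaces each of these traces by a non-empty set of its children and keeps the other traces. Then $T\models\Diamond_i^\sigma\theta$ if and only if some $\sigma$-move leads to a team satisfying $\theta$. To see this, apply Remark~\ref{rem:until}. A trace that violates $\sigma$ must have $f(t)=\{0\}$. For a trace that satisfies $\sigma$, the admissible positions are exactly those that carry $o_{i-1}$ and precede the first $c_i$.

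Now define
\[
  \iota_0=\bigwedge_{v\in[4]}\cneg\big(\cneg(\neg\ell\vee\neg b_v)\wedge(\ell\vee\neg b_v)\big),\qquad
  \iota_i=\cneg\Diamond_i^{\neg\ell}\cneg\Diamond_i^{\ell}\,\iota_{i-1}.
\]
Let $T$ consist of $i$-codes of members of $V_i$, and let $A$ and $B$ be the sets of members that have a left and a right code in $T$, respectively. We claim that
\begin{equation}\label{eq:inclusion}
  T\models\iota_i\quad\Longleftrightarrow\quad A\subseteq B.
\end{equation}
For $i=0$, the conjunct for $v$ excludes exactly the case $v\in A\setminus B$. For $i\geq1$, the formula says that every $\neg\ell$-move can be followed by an $\ell$-move after which $\iota_{i-1}$ holds. Let $B'\subseteq V_{i-1}$ be the set of values of the right codes after the first move. By the induction hypothesis, a suitable second move exists if and only if $B'$ intersects every member of $A$. Now $B'$ always intersects every member of $B$, so $A\subseteq B$ implies $T\models\iota_i$. Conversely, let $v\in A\setminus B$. All members of $V_i$ have the same size, so each member of $B$ has an element outside $v$. Moving every right code to such a child gives $B'\cap v=\emptyset$. This proves~\eqref{eq:inclusion}.

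Let $\beta=(\ell\wedge o_{h+1})\vee(\neg\ell\wedge o_h)$ and
\[
  \chi_h=\cneg\F\big(\beta\wedge\cneg\neg\ell\wedge\cneg\Diamond_{h+1}^\ell\cneg\iota_h\big).
\]
This formula has length $O(h)$. It contains no $\mathsf G$, and the left argument of every $\U$ is an \LTL-formula, so it is left-downward closed. For $X=\{v_1,\dots,v_m\}\subseteq V_h$, possibly empty, put
\[
  t_X=w^\ell_{h+1}(V_h)\,w_h(v_1)\cdots w_h(v_m)\,\emptyset^\omega.
\]
The suffixes of $t_X$ that satisfy $\beta$ are $t_X$ itself, which is a left $(h+1)$-code of $V_h$, and one right $h$-code of each member of $X$.

Let $\cX$ be a non-empty family of subsets of $V_h$ and $T=\{t_X\mid X\in\cX\}$. If $\bigcup\cX=V_h$, shift $T$ to the team of all suffixes that satisfy $\beta$. This team contains a left code, and by~\eqref{eq:inclusion} every $\ell$-move from it leads to a team satisfying $\iota_h$. Hence $T\not\models\chi_h$. Conversely, suppose that $T\not\models\chi_h$. Then some shifted team satisfies the three conjuncts under $\mathsf F$. It contains a left $(h+1)$-code of $V_h$, and its right codes have values in $\bigcup\cX$. Applying~\eqref{eq:inclusion} after the $\ell$-move that selects all children gives $V_h\subseteq\bigcup\cX$.

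Thus $\chi_h$ is $|V_h|$-rich. If a prefix of length $q$ expresses it, Propositions~\ref{prop:transfer} and~\ref{prop:nof} give
\[
  \log C+q\log(4q)\geq\tow(h-1)=2^{\tow(h-2)}.
\]
For large $h$ this forces $q\geq\tow(h-2)$. \qed
\end{proof}

\begin{remark}
The second part of Proposition~\ref{prop:transfer} uses only that the truth of the matrix depends on the assigned traces alone. All lower bounds in this section therefore remain valid when the matrix is an arbitrary relation on traces, for instance one that compares them asynchronously. Moreover, on non-empty teams the quantifiers of a Boolean combination of sentences can be moved to the front without changing their number. So the lower bounds for unrestricted prefixes also hold for the total number of quantifier occurrences in the Boolean closure of \hyltl.
\end{remark}

\section{Conclusion}

We measured the translations of Kontinen, Sandstr\"om and Virtema by the number of trace quantifiers that they require on non-empty teams. For $k$ Boolean disjunctions the worst case is exactly $2^k$ in the universal fragment and $(1+o(1))k/\log k$ in full \hyltl. Among prefix classes closed under deletion of quantifiers, the exponential cost is avoided precisely by those that contain $\exists^*\forall$. With a dependence atom the number can be exponential in the length of the formula for every prefix, and with left-downward closed Boolean negation it can be non-elementary. All of these properties are Boolean combinations of sentences with a single trace variable.

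Two gaps remain. The largest number of Boolean disjunctions that $q$ quantifiers can always accommodate is $q\log q\pm O(q)$, and we have not determined the linear term. Also, the exponents in the two bounds of Theorem~\ref{thm:main}(3) agree up to a constant factor only when the number of blocks is bounded. We do not know whether the factor $D$ can be removed from Proposition~\ref{prop:tradeoff}.

\end{document}
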